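\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\W}{\mathbb W}
\newcommand{\I}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\D}{\mathcal D}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\co}{\mathsf c}
\newcommand{\sn}{\mathsf s}
\newcommand{\dv}{\operatorname{div}}
\def\<{\langle}
\def\>{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Contraction and chaos of tamed Euler schemes]{Contraction and chaos of tamed Euler schemes: when the diffusivity is too high}
\author{Claude}
\date{Autonomous unpublished manuscript}

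\begin{abstract}
Tamed Euler schemes for SDEs with super-linear drift are known to contract under the synchronous coupling once the diffusivity is high enough, provided that the tamed drift is itself dissipative outside a ball. We ask whether, without this proviso, the diffusivity can be too high. It can, and we find the exact order of the threshold. Let the drift grow like $|x|^{\ell+1}$ and be tamed by a factor comparable to $1+\delta^\gamma|x|^\ell$, where $\delta$ is the step size. Under assumptions on the SDE alone, the scheme contracts in the $L^2$-Wasserstein distance at a rate of order $(\sigma^2d)^{\ell/(\ell+2)}$ whenever $1\ll\sigma^2d\ll\delta^{-\gamma(1+2/\ell)}$. Above this window the scheme can have a positive Lyapunov exponent, of order $\delta^{-\gamma}$, although the SDE contracts pathwise for every $\sigma$. This happens for two independent copies of a scalar Langevin equation with a strongly convex polynomial potential, and also for a monotone cubic drift. As an application, two numerical trajectories driven by the same noise almost surely fail to synchronize.
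\end{abstract}

\maketitle

\section{Background, main results and applications}

\subsection{Background}
Consider the SDE on $\R^d$
\begin{equation}\label{sde}
\dd X_t=b(X_t)\,\dd t+\sigma\,\dd W_t,\qquad \sigma>0,
\end{equation}
where $b$ is dissipative only outside a ball. Strong noise keeps the solution away from that ball most of the time, so two solutions driven by the same Brownian motion should approach each other. Monmarch\'e \cite{M1} turned this idea into an $L^2$-Wasserstein contraction at high diffusivity, and Liu, Majka and Monmarch\'e \cite{LMM} did so for the Euler scheme with a Lipschitz drift. Sharper conditions for the synchronous coupling of diffusions are given in \cite{M2}. For a class of Langevin diffusions, Wasserstein contraction has since been obtained at every temperature \cite{U}.

When $b$ grows like $|x|^{\ell+1}$, the Euler scheme is unstable, and a standard remedy is to tame the drift \cite{HJK,Sab,BDMS}. Fix $\ell>1$, $q\ge1$ and $\gamma\in(0,1)$. We study the tamed Euler--Maruyama (TEM) scheme started at $x$,
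\begin{equation}\label{tem}
X^x_{(n+1)\delta}=X^x_{n\delta}+b^{(\delta)}(X^x_{n\delta})\delta+\sigma(W_{(n+1)\delta}-W_{n\delta}),
\end{equation}
where
\[
b^{(\delta)}=gb,\qquad g(x)=\big(1+(\delta^\gamma|x|^\ell)^q\big)^{-1/q}.
\]
For $q=1$ and $\gamma<1/2$, Bao and Hao \cite[Theorem 1.1]{BH} proved that the synchronous coupling of \eqref{tem} contracts in $L^2$ when $\sigma$ is large and $\delta$ is small; their bound on $\delta$ includes $\sigma^2d\lesssim\delta^{-1}$. For the first-order scheme $(q,\gamma)=(2,1/2)$, modelled on \cite{NNZ}, they did not obtain a contraction. Besides hypotheses on the SDE, they assume that, for large $|x|\vee|y|$,
\begin{equation}\label{extra}
\big\<x-y,b(x)|y|^\ell-b(y)|x|^\ell\big\>\le\big(C(1+|x|^\ell+|y|^\ell)-c|x|^\ell|y|^\ell\big)|x-y|^2 .
\end{equation}
The same condition is used in \cite{BMW}. Its purpose is to make the \emph{tamed} drift dissipative outside a ball. It is known that taming need not preserve monotonicity, and schemes that do preserve it are constructed in \cite{JS,LM}.

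Loss of monotonicity does not by itself make a scheme unstable. Indeed, the message of \cite{M1,LMM,BH} is that enough noise compensates for it. This suggests the following question, which we have not found in the literature.
\begin{quote}
\emph{If only the SDE is assumed to be dissipative, does a high diffusivity still make the tamed scheme contract, or can the diffusivity be too high?}
\end{quote}
We show that there is a second, upper threshold, at $\sigma^2d\asymp\delta^{-\gamma(1+2/\ell)}$. Below it, \eqref{extra} is unnecessary. Above it, taming can turn a pathwise contraction into a chaotic system.

\subsection{Weak $L^2$-Wasserstein contraction below the threshold}
All norms of derivatives are operator norms. We assume that $b\in C^2(\R^d;\R^d)$ and that there are $L_1,L_2,L_3>0$ such that, for all $x,v\in\R^d$,
\begin{enumerate}
\item[$({\bf A}_1)$] $\|\nabla^jb(x)\|\le L_1(1+|x|)^{\ell+1-j}$ for $j=0,1,2$;
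\item[$({\bf A}_2)$] $\<v,\nabla b(x)v\>\le\big(L_2-L_3(1+|x|)^\ell\big)|v|^2$.
\end{enumerate}
Write $\mu P^{(\delta)}_{n\delta}$ for the law of the $n$-th iterate of \eqref{tem} with initial law $\mu$, and $\W_2$ for the $L^2$-Wasserstein distance on $\mathscr P_2(\R^d)$.

\begin{theorem}\label{T1}
Assume $({\bf A}_1)$ and $({\bf A}_2)$. There are $C_0,\lambda,\kappa_0,\kappa_1,\delta_1>0$, depending only on $\ell,q,\gamma,L_1,L_2,L_3$, such that if $\delta\le\delta_1$ and
\begin{equation}\label{window}
\kappa_0\le\sigma^2d\le\kappa_1\delta^{-\gamma(1+2/\ell)},
\end{equation}
then for all $x,y\in\R^d$ and $n\ge0$,
\begin{equation}\label{sync}
\big(\E|X^x_{n\delta}-X^y_{n\delta}|^2\big)^{1/2}\le C_0\exp\big(-\lambda(\sigma^2d)^{\frac{\ell}{\ell+2}}n\delta\big)|x-y|.
\end{equation}
Consequently, for all $\mu,\nu\in\mathscr P_2(\R^d)$,
\[
\W_2\big(\mu P^{(\delta)}_{n\delta},\nu P^{(\delta)}_{n\delta}\big)\le C_0\exp\big(-\lambda(\sigma^2d)^{\frac{\ell}{\ell+2}}n\delta\big)\W_2(\mu,\nu).
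\]
\end{theorem}

\begin{remark}
Compared with \cite[Theorem 1.1]{BH}, condition \eqref{extra} is removed and the first-order scheme is covered. The rate also grows with $\sigma^2d$, whereas the rate in \cite{BH} stays bounded. In exchange we ask for a $C^2$ drift and for the upper bound in \eqref{window}. The next theorem shows that the order in $\delta$ of this upper bound cannot be improved.
\end{remark}

\subsection{Chaos above the threshold}
The top Lyapunov exponent of \eqref{tem} is
\[
\Lambda=\lim_{n\to\infty}\frac1{n\delta}\log\|\nabla_xX^x_{n\delta}\|.
\]
In the setting below, this limit exists a.s.\ and is a constant independent of $x$; see Section \ref{S3}. We consider drifts
\begin{equation}\label{drift}
b(x)=-x+B(x)-\varepsilon|x|^\ell x,\qquad\varepsilon\in[0,1],
\end{equation}
with one of the following two homogeneous polynomials $B$.
\begin{enumerate}
\item[$({\bf B}_1)$] Here $d=2$, $\ell$ is even, and $B(x)=-(x_1^{\ell+1},x_2^{\ell+1})$.
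\item[$({\bf B}_2)$] Here $\ell=2$, $\beta>0$, $m\in\mathbb N$, $x=(p,z)\in\R^2\times\R^{2m^5}$, $p^\perp=(-p_2,p_1)$, and
\[
B(x)=-|x|^2x+\big(-m|p|^2p+\beta m|z|^2p^\perp,\ -(m^2|p|^2+m^4|z|^2)z\big).
\]
\end{enumerate}
For $({\bf B}_1)$ with $\varepsilon=0$, the SDE consists of two independent copies of $\dd X_t=-(X_t+X_t^{\ell+1})\dd t+\sigma\dd W_t$.

\begin{theorem}\label{T2}
Consider either $({\bf B}_1)$ with $\ell\ge\ell_*$, where $\ell_*$ is an absolute constant, or $({\bf B}_2)$ with $\beta$ sufficiently large and $m\ge m_*(\beta)$. Then any two solutions of \eqref{sde} with the same noise satisfy $|X_t^x-X_t^y|\le\e^{-t}|x-y|$, for every $\sigma$. Nevertheless, for every $q\ge1$ and $\gamma\in(0,1)$ there is $c_0\in(0,1)$ such that, whenever
\begin{equation}\label{above}
0<\delta\le c_0,\qquad 0\le\varepsilon\le c_0,\qquad \sigma^2\ge c_0^{-1}\delta^{-\gamma(1+2/\ell)},
\end{equation}
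the TEM scheme satisfies
\begin{equation}\label{chaos}
c_0\,\delta^{-\gamma}\le\Lambda\le c_0^{-1}\delta^{-\gamma}.
\end{equation}
\end{theorem}

\begin{remark}
(1) For $\varepsilon>0$, both drifts satisfy $({\bf A}_1)$ and $({\bf A}_2)$. Thus, at a fixed small step size, increasing $\sigma$ takes the same scheme from contraction to chaos. These drifts also satisfy every hypothesis on $b$ in \cite[Theorem 1.1]{BH} except \eqref{extra}. If $\gamma<1/2$, the threshold is $o(\delta^{-1})$, so chaos occurs within the range of parameters treated there. Hence \eqref{extra} cannot be dropped from their coupling estimate.

(2) The effect is due to taming. For the same drifts, $\gamma<1/2$ and small $\delta$, the projected Euler scheme of \cite{BH} contracts pathwise for every $\sigma$. Indeed, its step map is a projection followed by a map with squared Lipschitz constant at most $1-2\delta+C\delta^{2-2\gamma}$.

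(3) Under \eqref{above}, the chain lives at distances where the taming is active. Theorem \ref{T2} concerns the synchronous coupling, and does not exclude Wasserstein contraction through other couplings. We have not computed $\ell_*$ or $m_*$, and our proofs would give very large values. We do not know whether a convex \emph{quartic} potential can lead to chaos.
\end{remark}

Chaos caused by shear and additive noise was proved for the Hopf normal form by Chemnitz and Engel \cite{CE} and by Baxendale \cite{Bax}. In those works the shear belongs to the SDE, while here the numerical method creates it. We treat $({\bf B}_2)$ by a reduction to \cite{Bax}. For $({\bf B}_1)$ we use a discrete-time inequality modelled on the Fisher information identity of Bedrossian, Blumenthal and Punshon-Smith \cite[Proposition 1.4]{BBP}; see \cite[Section 6]{LZ} for another recent use of that idea.

\begin{center}
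\small
\begin{tabular}{llll}
\toprule
\textbf{Source}&\textbf{Condition \eqref{extra}}&\textbf{Diffusivity}&\textbf{Synchronous coupling}\\
\midrule
\cite[Theorem 1.1]{BH}&assumed&$1\ll\sigma^2d\ll\delta^{-1}$&contracts, rate $\gtrsim1$\\
Theorem \ref{T1}&not assumed&$1\ll\sigma^2d\ll\delta^{-\gamma(1+2/\ell)}$&contracts, rate $\gtrsim(\sigma^2d)^{\ell/(\ell+2)}$\\
Theorem \ref{T2}&fails&$\sigma^2\gg\delta^{-\gamma(1+2/\ell)}$&expands, $\Lambda\asymp\delta^{-\gamma}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Application: failure of synchronization}
A Lyapunov exponent describes infinitesimal perturbations. The following result applies to every pair of starting points.

\begin{theorem}\label{T3}
In the setting of Theorem \ref{T2}, assume \eqref{above}. Then
\begin{equation}\label{nosync}
\PP\Big(\lim_{n\to\infty}|X^x_{n\delta}-X^y_{n\delta}|=0\Big)=0\qquad\text{for all }x\ne y.
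\end{equation}
Moreover, for all $n\ge0$,
\begin{equation}\label{growth}
\sup_{x\ne y}\frac{\E|X^x_{n\delta}-X^y_{n\delta}|^2}{|x-y|^2}\ge\frac1d\exp\big(2c_0\delta^{1-\gamma}n\big).
\end{equation}
\end{theorem}

Section \ref{S2} proves Theorem \ref{T1}. Section \ref{S3} gives two criteria for \eqref{chaos}, which are verified for $({\bf B}_1)$ in Section \ref{S4} and for $({\bf B}_2)$ in Section \ref{S5}. Theorem \ref{T3} is proved in Section \ref{S6}. We abbreviate invariant probability measure to IPM.

\section{An adapted metric and proof of Theorem \ref{T1}}\label{S2}

In this section, $C$ and $c$ are positive constants depending only on $\ell,q,\gamma,L_1,L_2,L_3$, and $\delta$ is small in terms of the same quantities. Put
\[
f=b^{(\delta)},\qquad R=\delta^{-\gamma/\ell},\qquad\Gamma(x)=(1+|x|)^\ell\wedge R^\ell,
\]
so that $\delta\Gamma\le\delta^{1-\gamma}$. The main observation is that taming preserves dissipativity in the directions orthogonal to the drift.

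\begin{lemma}\label{L21}
There is a constant $a\in(0,1/2]$ such that
\begin{align}
&\|\nabla f(x)\|\le C\Gamma(x),\quad|f(x)|\le C\Gamma(x)(1+|x|)&&\text{for all }x,\label{f1}\\
&\<v,\nabla f(x)v\>\le(C-c\Gamma(x))|v|^2&&\text{for }|x|\le2aR,\label{f2}
\end{align}
and, for $|x|\ge aR$, $j=0,1,2$ and $w\perp f(x)$,
\begin{equation}\label{f3}
\|\nabla^jf(x)\|\le CR^\ell|x|^{1-j},\qquad\<x,f(x)\>\le-cR^\ell|x|^2,\qquad\<w,\nabla f(x)w\>\le-cR^\ell|w|^2.
\end{equation}
\end{lemma}

\begin{proof}
With $u=(|x|/R)^\ell$, we have
\begin{equation}\label{gradg}
\nabla f\,v=g\nabla b\,v+\<\nabla g,v\>b,\qquad\nabla g=-\ell\kappa g\frac{x}{|x|^2},\qquad\kappa:=\frac{u^q}{1+u^q}\le1\wedge u.
\end{equation}
Thus $(1+|x|)|\nabla g|\le Cg$ and $(1+|x|)^\ell g\le C\Gamma$, and \eqref{f1} follows from $({\bf A}_1)$.

Choose $a\le1/2$ with $\ell L_1(3a)^\ell\le L_3/2$, and take $\delta$ so small that $aR\ge1$. For $|x|\le2aR$ we have $g\ge1/2$ and
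\[
|b|\,|\nabla g|\le\ell L_1g\,(1+|x|)^{2\ell}R^{-\ell}\le\tfrac12L_3g\,(1+|x|)^\ell.
\]
Together with $({\bf A}_2)$, this gives \eqref{f2}.

For $|x|\ge aR$ we have $g\asymp(R/|x|)^\ell$ and $\|\nabla^jg\|\le Cg|x|^{-j}$, which gives the first bound in \eqref{f3}. Integrating $({\bf A}_2)$ along the segment $[0,x]$ yields
\[
\<x,b(x)\>\le L_1|x|+L_2|x|^2-L_3|x|^{\ell+2}/(\ell+1),
\]
which gives the second. If $w\perp f$, then $\<w,\nabla f\,w\>=g\<w,\nabla b\,w\>$ by \eqref{gradg}, and the third follows.
\end{proof}

One step of the scheme and of its linearization sends $(x,v)$ to $(\hat x+\sigma W_\delta,\hat v)$, where
\[
\hat x=x+\delta f(x),\qquad\hat v=v+\delta\nabla f(x)v.
\]
By \eqref{f1}, for small $\delta$,
\begin{equation}\label{small}
|\hat x-x|\le\tfrac18(1+|x|),\qquad\tfrac12|v|^2\le|\hat v|^2\le2|v|^2.
\end{equation}

\begin{lemma}\label{L22}
There are quadratic forms $M(x,\cdot)$ with $|v|^2\le M(x,v)\le C|v|^2$, and constants $C_1,c_1>0$, such that for all $x,v\in\R^d$ and $\sigma>0$,
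\[
\E M(\hat x+\sigma W_\delta,\hat v)\le M(x,v)+\big(C_1+C_1\sigma^2dR^{-2}-c_1\Gamma(x)\big)\delta|v|^2.
\]
\end{lemma}

\begin{proof}
Let $\D=\<f(x),\nabla_x\>+\<\nabla f(x)v,\nabla_v\>$. For $|x|\ge aR$, \eqref{f3} gives $|f|\asymp R^\ell|x|$. In this region, write $v=w+\tau f(x)$ with $w\perp f(x)$ and $\tau\in\R$. For a constant $\eta>0$, set
\[
M_\infty(x,v)=|w|^2+\eta R^{2\ell}|x|^2\tau^2.
\]
Since $\D f=\nabla f\,f$, we have $\D w+(\D\tau)f=\nabla f\,w$. Take the inner product of this identity with $w$ and with $f$, and use $\<\D w,f\>=-\<w,\nabla f\,f\>$. We obtain
\[
\D|w|^2=2\<w,\nabla f\,w\>\le-2cR^\ell|w|^2,\qquad|\D\tau|\le\frac{2\|\nabla f\|\,|w|}{|f|}\le\frac{C|w|}{|x|}.
\]
Also $\D|x|^2\le-2cR^\ell|x|^2$. Therefore
\[
\D M_\infty\le-2cR^\ell M_\infty+C\eta R^{2\ell}|x|\,|\tau|\,|w|\le(-2c+C\sqrt\eta)R^\ell M_\infty.
\]
Fix $\eta$ so that $\D M_\infty\le-cR^\ell M_\infty$. Then $M_\infty\asymp|v|^2$, and we fix a constant $K$ with $KM_\infty\ge|v|^2$.

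Let $\chi(x)=\chi_0(|x|/(aR))$, where $\chi_0$ is smooth and non-decreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define
\[
M=(1-\chi)|v|^2+\chi KM_\infty.
\]
By \eqref{f3} we have $\D\chi\le0$, so the term $(\D\chi)(KM_\infty-|v|^2)$ in $\D M$ is non-positive. With \eqref{f2}, this gives
\[
\D M\le(C-c\Gamma)|v|^2\qquad\text{on }\R^d\times\R^d.
\]
From $\tau=\<v,f\>/|f|^2$, $|w|^2=|v|^2-\tau^2|f|^2$ and \eqref{f3}, we also get
\[
\|\nabla_x^jM(x,v)\|\le C(R+|x|)^{-j}|v|^2,\qquad j=0,1,2.
\]
Taylor's formula, \eqref{f1} and \eqref{small} now show that
\[
M(\hat x,\hat v)\le M(x,v)+\delta\,\D M(x,v)+C\delta^2\Gamma(x)^2|v|^2.
\]
The last term is absorbed by $-c\delta\Gamma|v|^2$, because $\delta\Gamma\le\delta^{1-\gamma}$. Finally, $W_\delta$ is centred, so
\[
\E M(\hat x+\sigma W_\delta,\hat v)\le M(\hat x,\hat v)+CR^{-2}\sigma^2d\,\delta|\hat v|^2.\qedhere
\]
\end{proof}

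Near the origin we add a bounded weight which the noise decreases. This device comes from \cite{M1,LMM,BH}. We let the width of the weight grow with $\sigma^2d$.

\begin{lemma}\label{L23}
There is a constant $K_1$ with the following property. Define $r$ by $\sigma^2d=K_1r^{\ell+2}$, and let $\psi(x)=\e^{-|x|^2/r^2}$. If $1\le r\le R$, then
\[
|\hat v|^2\E\psi(\hat x+\sigma W_\delta)\le\psi(x)|v|^2+\big(3K_1{\bf1}_{\{|x|>r/4\}}-{\bf1}_{\{|x|\le r/4\}}\big)r^\ell\delta|v|^2.
\]
\end{lemma}

\begin{proof}
By \eqref{f1} and \eqref{small},
\[
|\psi(\hat x)-\psi(x)|\le C\delta(1+|x|)^{\ell+1}r^{-1}\e^{-c|x|^2/r^2}\le Cr^\ell\delta.
\]
Moreover $|\hat v|^2\le(1+C\delta\Gamma)|v|^2$ and $\Gamma\psi\le Cr^\ell$. Hence
\[
|\hat v|^2\psi(\hat x)\le\big(\psi(x)+C_2r^\ell\delta\big)|v|^2,
\]
with $C_2$ independent of $r\ge1$. Set $K_1=16(C_2+1)$ and $t=\sigma^2d\delta/r^2=K_1r^\ell\delta$. For small $\delta$ we have $t\le K_1\delta^{1-\gamma}\le1/2$.

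Since $\|\nabla^2\psi\|\le2r^{-2}$, we always have $\E\psi(\hat x+\sigma W_\delta)\le\psi(\hat x)+t$. If $|x|\le r/4$, then $|\hat x|\le r/2$. With $u=2t/d\le1$, a Gaussian integration and $\log(1+u)\ge u/(1+u)$ then give
\[
\E\psi(\hat x+\sigma W_\delta)=\psi(\hat x)\exp\Big(-\frac d2\log(1+u)+\frac{u}{1+u}\frac{|\hat x|^2}{r^2}\Big)\le\psi(\hat x)\e^{-t/4}\le\psi(\hat x)-\frac t8.
\]
Multiplying by $|\hat v|^2$ and using \eqref{small} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\theta=c_14^{-\ell}/(3K_1+1)$ and $\mathcal M(x,v)=M(x,v)+\theta\psi(x)|v|^2$. If $1\le r\le R$ and $|x|>r/4$, then $c_1\Gamma(x)\ge(3K_1+1)\theta r^\ell$. So Lemmas \ref{L22} and \ref{L23} give, for all $x$,
\[
\E\mathcal M(\hat x+\sigma W_\delta,\hat v)\le\mathcal M(x,v)+\big(C_1r^{-\ell}+C_1K_1(r/R)^2-\theta\big)r^\ell\delta|v|^2.
\]
Note that $R^{\ell+2}=\delta^{-\gamma(1+2/\ell)}$. We can therefore choose $\kappa_0$ large and $\kappa_1$ small so that \eqref{window} implies $1\le r\le R$ and makes the bracket at most $-\theta/2$. Since $\mathcal M\asymp|v|^2$, iteration yields
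\[
\E|\nabla_xX^x_{n\delta}\,v|^2\le C\e^{-cr^\ell n\delta}|v|^2.
\]
Integrating along the segment from $x$ to $y$ proves \eqref{sync}. Integrating the square of \eqref{sync} against an optimal coupling of $\mu$ and $\nu$ proves the Wasserstein bound.
\end{proof}

\section{Criteria on positivity of the Lyapunov exponent}\label{S3}

Let $B$ be a homogeneous polynomial vector field of degree $\ell+1$, with $\ell\ge2$ even and $\<x,B(x)\><0$ for $x\ne0$. Let $b$ be given by \eqref{drift}. Fix a normalizing constant $N>0$. We shall see that, above the threshold, the scheme is governed by the field
\[
f(y)=N|y|^{-\ell}B(y),\qquad y\ne0.
\]
The diffusion with drift $f$, together with its tangent direction $v\in\Sp^{d-1}$, has generator
\[
\LL_f=\tfrac12\Delta_y+\<f,\nabla_y\>+\big\<\nabla f\,v-\<v,\nabla f\,v\>v,\nabla_v\big\>.
\]
A \emph{test function} is a $C^3$ function on $\R^d\times\Sp^{d-1}$ whose derivatives of order at most three grow at most polynomially. A probability measure $\nu$ on this space is \emph{$f$-stationary} if its first marginal has a density and moments of all orders, and $\int\LL_f\varphi\,\dd\nu=0$ for every test function $\varphi$. We put
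\[
\lambda_f(\nu)=\int\<v,\nabla f(y)v\>\,\dd\nu.
\]

For any probability measure $\nu$ on $\R^d\times\Sp^{d-1}$, or on $\R^d$, the Fisher information in the variable $y$ is
\begin{equation}\label{FI}
\I(\nu)=\sup_\Phi\int\Big(\dv_y\Phi-\frac12|\Phi|^2\Big)\dd\nu,
\end{equation}
where $\Phi$ ranges over smooth compactly supported $\R^d$-valued functions. It is convex and weakly lower semicontinuous, and it equals $\frac12\int|\nabla_y\varrho|^2/\varrho$ for a smooth positive density $\varrho$. A measure on $\R^d$ with finite Fisher information has a density.

We consider two alternative conditions.
\begin{enumerate}
\item[$({\bf H}_1)$] We have $d=2$, and no $f$-stationary measure satisfies $\I(\nu)\le-2\int\dv f\,\dd\nu$.
\item[$({\bf H}_2)$] There is a non-empty closed set $\mathcal C\subset\Sp^{d-1}$ with two properties. The cone over $\mathcal C$ is mapped into itself by $I+\delta\nabla b^{(\delta)}(x)$ for all $x$, all $\varepsilon\in[0,1]$ and all small $\delta$. Every $f$-stationary measure carried by $\R^d\times\mathcal C$ has $\lambda_f(\nu)>0$.
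\end{enumerate}

\begin{theorem}\label{T31}
Under $({\bf H}_1)$ or $({\bf H}_2)$, there is $c_0\in(0,1)$ such that \eqref{above} implies \eqref{chaos}.
\end{theorem}

The proof is given after some preparation. Put
\[
\varsigma=\sigma(N\delta^\gamma)^{1/2},\qquad h=\delta^{1-\gamma}/N,\qquad\Theta=\delta^\gamma\varsigma^\ell=\big(N\sigma^2\delta^{\gamma(1+2/\ell)}\big)^{\ell/2}.
\]
Then $Y_n=X_{n\delta}/\varsigma$ satisfies, with independent standard Gaussian vectors $\xi_n$,
\begin{equation}\label{chain}
Y_{n+1}=T(Y_n)+\sqrt h\,\xi_{n+1},\qquad T(y)=y+hF(y),
\end{equation}
where
\begin{equation}\label{F}
F(y)=NG(y)\big(B(y)-\varepsilon|y|^\ell y-\delta^\gamma\Theta^{-1}y\big),\qquad G(y)=\big(\Theta^{-q}+|y|^{q\ell}\big)^{-1/q}.
\end{equation}
Suppose that $\delta\le1$ and $\Theta\ge1$. We have $G\le\Theta\wedge|y|^{-\ell}$ and $|y|\,|\nabla G|\le\ell G$, while $G\ge\frac12|y|^{-\ell}$ for $|y|\ge1$. Hence $F\in C^1$ and
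\begin{equation}\label{K}
F(0)=0,\qquad\|\nabla F\|\le K,\qquad\<y,F(y)\>\le K-|y|^2/K,
\end{equation}
with $K\ge2$ independent of $\delta,\sigma,\varepsilon$.

From now on, $h\le K^{-3}$. Then $T$ is a $C^1$ diffeomorphism and $|T(y)|^2\le(1-h/K)|y|^2+2Kh$. For $U(y)=\e^{|y|^2/(4K)}$, a Gaussian integration gives
\[
\E\big(U(Y_1)\,|\,Y_0=y\big)\le\e^{Ch}U(y)^{1-h/(2K)},\qquad C=C(K,d).
\]
The transition density is continuous and positive. So the chain is positive Harris recurrent, its IPM $\pi_h$ is equivalent to Lebesgue measure, and Jensen's inequality gives
\begin{equation}\label{mom}
\int U\,\dd\pi_h\le\e^{2KC}.
\end{equation}

By the Furstenberg--Kesten theorem, $(nh)^{-1}\log\|\nabla_yY_n^y\|$ converges a.s.\ to a constant for almost every $y$. It then does so for every $y$, because $Y_1^y$ has a density and $\nabla T(y)$ is invertible. Thus $\Lambda$ exists, and this constant is $N\delta^\gamma\Lambda$.

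Let $V_{n+1}=\nabla T(Y_n)V_n/|\nabla T(Y_n)V_n|$. The \emph{projective chain} $(Y_n,V_n)$ is Feller. Each of its IPMs $\nu$ has first marginal $\pi_h$ and satisfies
\begin{equation}\label{lamh}
\lambda_h(\nu):=\frac1h\int\log|\nabla T(y)v|\,\dd\nu\le N\delta^\gamma\Lambda,
\end{equation}
since $nh\lambda_h(\nu)=\E_\nu\log|\nabla Y_nV_0|\le\E_{\pi_h}\log\|\nabla Y_n\|$.

\begin{lemma}\label{L32}
We have $h\I(\pi_h)\le-\int\log\det\nabla T\,\dd\pi_h$. If $d=2$, the projective chain has an IPM $\nu$ with
\begin{equation}\label{ent}
\I(\nu)\le2\lambda_h(\nu)-\frac2h\int\log\det\nabla T\,\dd\pi_h.
\end{equation}
\end{lemma}

\begin{proof}
We prove \eqref{ent} first. Write $v=(\cos\alpha,\sin\alpha)$ and let
\[
\widehat T(y,v)=\big(T(y),\nabla T(y)v/|\nabla T(y)v|\big).
\]
For fixed $y$, the second component is a diffeomorphism of the circle with derivative $\det\nabla T/|\nabla T\,v|^2$. By Fubini's theorem, $\widehat T$ transforms densities with the Jacobian
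\[
\mathcal J=(\det\nabla T)^2/|\nabla T\,v|^2,
\]
which is bounded above and away from zero.

For $\eta>0$, let $H_t$ be the heat semigroup generated by $\frac12\Delta_y+\frac\eta2\partial_\alpha^2$. The Feller chain that applies $\widehat T$ and then $H_h$ has first component \eqref{chain}. It therefore has an IPM $\nu^\eta$ with first marginal $\pi_h$. Let $\mu_0$ be the image of $\nu^\eta$ under $\widehat T$, and let $\mu_t=\mu_0H_t$, so that $\mu_h=\nu^\eta$.

All these measures have bounded densities and finite second moments, and hence finite entropy $S=-\int\varrho\log\varrho$. A change of variables gives
\[
S(\mu_0)=S(\nu^\eta)+\int\log\mathcal J\,\dd\nu^\eta.
\]
By de Bruijn's identity \cite{St}, $\frac{\dd}{\dd t}S(\mu_t)\ge\I(\mu_t)$ for $t>0$; the difference is the non-negative contribution of the variable $\alpha$. Since $S$ is concave, $\I$ is convex, and both are translation invariant, we have $S(\mu_t)\ge S(\mu_0)$ and $\I(\mu_t)\ge\I(\mu_h)$ for $0<t\le h$. Consequently,
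\[
h\I(\nu^\eta)\le S(\mu_h)-S(\mu_0)=-\int\log\mathcal J\,\dd\nu^\eta.
\]
As $\eta\to0$, any weak limit point $\nu$ of the tight family $(\nu^\eta)$ is an IPM of the projective chain. Lower semicontinuity of $\I$ gives \eqref{ent}. The first assertion follows from the same entropy computation on $\R^d$, with $T$ and $\det\nabla T$ in place of $\widehat T$ and $\mathcal J$.
\end{proof}

For $d=1$, the first assertion gives $\Lambda<0$. So the dimension in $({\bf B}_1)$ is the smallest possible.

\begin{proof}[Proof of Theorem \ref{T31}]
The upper bound follows from \eqref{K}. If the lower bound fails for every $c_0$, there are parameters $\delta_j\to0$, $\varepsilon_j\to0$ and $\Theta_j\to\infty$ with $\limsup_j\delta_j^\gamma\Lambda_j\le0$. Then $h_j\to0$ and, by \eqref{F}, $F_j\to f$ in $C^1_{\rm loc}(\R^d\setminus\{0\})$.

Under $({\bf H}_1)$, let $\nu_j$ be the IPM provided by Lemma \ref{L32}. Under $({\bf H}_2)$, let $\nu_j$ be an IPM of the projective chain carried by $\R^d\times\mathcal C$, which exists by the Krylov--Bogoliubov theorem. By \eqref{mom}, we may assume that $\nu_j\to\nu$ weakly, and all powers of $|y|$ are uniformly integrable. By Lemma \ref{L32} and \eqref{K}, $\I(\pi_{h_j})$ is bounded. So the first marginal of $\nu$ has a density, and in particular $\nu(\{y=0\})=0$.

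It follows that $\int\varphi_j\,\dd\nu_j\to\int\varphi\,\dd\nu$ whenever the continuous functions $\varphi_j$ have a common polynomial bound and converge to $\varphi$ locally uniformly on $\{y\ne0\}$.

For a test function $\varphi$, Taylor's formula and the invariance of $\nu_j$ give $\int\LL_{F_j}\varphi\,\dd\nu_j=O(h_j^{1/2})$. Hence $\nu$ is $f$-stationary. Moreover, uniformly in $(y,v)$,
\[
h^{-1}\log|\nabla T\,v|=\<v,\nabla F\,v\>+O(h),\qquad h^{-1}\log\det\nabla T=\dv F+O(h).
\]
Thus \eqref{lamh} gives $\lambda_f(\nu)\le0$. In the second case, this contradicts $({\bf H}_2)$. In the first case, \eqref{ent} gives $\I(\nu)\le-2\int\dv f\,\dd\nu$, which contradicts $({\bf H}_1)$.
\end{proof}

\section{Proof of Theorem \ref{T2} for the planar drift}\label{S4}

We verify $({\bf H}_1)$ for $({\bf B}_1)$, with $N=\sqrt\ell$. The idea is that a thin layer around each coordinate axis carries a strong shear, which aligns tangent vectors with that axis. The two axes meet at the origin, and changing between the two alignments there costs a large Fisher information.

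In this section, $C$ denotes absolute constants, independent of $\ell$. Write $y=r(\co,\sn)$, with $\co=\cos\theta$ and $\sn=\sin\theta$. A bar denotes the mean over $\theta$. We have $f=-N(y_1\co^\ell,y_2\sn^\ell)$ and
\begin{equation}\label{jac}
\nabla f=N\begin{pmatrix}-\co^\ell(1+\ell\sn^2)&\ell\co^{\ell+1}\sn\\ \ell\sn^{\ell+1}\co&-\sn^\ell(1+\ell\co^2)\end{pmatrix}.
\end{equation}
The radial and angular components of $f$ are
\[
f_r=-rA,\qquad f_\theta=Nr\co\sn(\co^\ell-\sn^\ell),\qquad\text{where }A=N(\co^{\ell+2}+\sn^{\ell+2}).
\]
We shall use the elementary bounds
\begin{equation}\label{el1}
N(\co^\ell+\sn^\ell)\le2A,\qquad|f_\theta|\le rA\,(1\wedge2|\sn|),\qquad N(\co\sn)^\ell\le2^{1-\ell/2}A.
\end{equation}
Since $\co^\ell\le\e^{-\ell\sn^2/2}$, we also have, for each fixed $k\ge0$,
\begin{equation}\label{el2}
\co^\ell(1+\ell\sn^2)^k\le C_k,\qquad|\sn|\co^\ell(1+\ell\sn^2)^k\le\frac{C_k}N,\qquad\int_0^{2\pi}\co^\ell(1+\ell\sn^2)^k\,\dd\theta\le\frac{C_k}N.
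\end{equation}
Finally, let $a_*=N\ell\co^{2\ell+2}\sn^2$. By \eqref{el2}, and by integrating over $1/(2N)\le\theta\le1/N$ for the lower bounds,
\begin{equation}\label{el3}
a_*\le CA,\qquad\bar a_*\ge1/C,\qquad1/C\le\bar A\le C.
\end{equation}

Suppose that $\nu$ is $f$-stationary, with marginal density $\rho$, and that
\begin{equation}\label{contra}
\I(\nu)\le2D,\qquad D:=-\int\dv f\,\dd\nu.
\end{equation}
We show that this is impossible for large $\ell$. Optimizing over multiples of $\Phi$ in \eqref{FI} gives
\begin{equation}\label{CS}
\Big|\int\dv_y\Phi\,\dd\nu\Big|\le2\Big(D\int|\Phi|^2\dd\nu\Big)^{1/2}.
\end{equation}
By approximation, this holds for all bounded $C^1$ fields $\Phi$ with bounded derivatives.

\begin{lemma}\label{L41}
Let $a=a(\theta)\ge0$ be smooth with $\bar a>0$, let $\chi=\chi(v)\in[0,1]$ be smooth, and let $w=w(r)\ge0$ be bounded and measurable. Then
\[
\Big|\int\chi w\Big(\frac a{\bar a}-1\Big)\dd\nu\Big|\le4\pi\Big(D\int\chi w^2r^2\,\dd\nu\Big)^{1/2}.
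\]
\end{lemma}

\begin{proof}
By approximation, we may assume $w\in C_c^\infty(0,\infty)$. The function $Q(\theta)=\int_0^\theta(a/\bar a-1)$ is periodic, and $|Q|\le2\pi$. Apply \eqref{CS} to $\Phi=\chi wQ\,y^\perp$, whose divergence is $\chi wQ'$.
\end{proof}

The measure $\nu$ may spread out as $\ell\to\infty$. We therefore compare all quantities with
\[
\rho_0:=\frac1\pi\int A\,\dd\nu>0.
\]

\begin{lemma}\label{L42}
We have $D\le C\rho_0$. Moreover, there is an absolute constant $r_1\in(0,1]$ such that $\bar\rho\ge\rho_0/2$ a.e.\ on $(0,r_1]$.
\end{lemma}

\begin{proof}
Radial test functions give $\bar\rho'=-2r\overline{A\rho}$ on $(0,\infty)$, in the sense of distributions. Since $\rho$ is integrable, it follows that
\begin{equation}\label{rad}
\bar\rho(s)=\frac1\pi\int_{\{r>s\}}A\,\dd\nu\le\rho_0\qquad\text{for a.e.\ }s>0.
\end{equation}

Let $\eta=1/200$, and let $\varphi(\theta)$ be the periodic function with mean $1$ and $\varphi''=4\eta^2(A/\bar A-1)$. Then $|\varphi'|\le8\pi\eta^2\le\eta/4$ and $1/2\le\varphi\le2$. By \eqref{el1},
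\begin{align*}
\LL_f(r^\eta\varphi)&=\tfrac12r^{\eta-2}(\eta^2\varphi+\varphi'')+r^{\eta-1}(\eta\varphi f_r+\varphi'f_\theta)\\
&\le\eta^2r^{\eta-2}\big(2A/\bar A-1\big)-\tfrac14\eta Ar^\eta.
\end{align*}
By \eqref{el3}, there is an absolute $r_2\ge1$ such that this is at most $-\eta^2r^{\eta-2}-\frac18\eta Ar^\eta$ for $r\ge r_2$.

Multiply $r^\eta\varphi$ by a fixed smooth radial cut-off, equal to $0$ for $r\le1/2$ and to $1$ for $r\ge1$. The resulting test function $V$ satisfies $|\LL_fV|\le C(1+A)$ for $r\le r_2$. By \eqref{rad}, $\int_{\{r\le r_2\}}(1+A)\,\dd\nu\le C\rho_0$. So $\int\LL_fV\,\dd\nu=0$ yields
\begin{equation}\label{tail}
\int\big((1+r)^{-2}+(1+r)^\eta A\big)\dd\nu\le C\rho_0.
\end{equation}

For $t\ge0$ we have $t\le(1+r)^\eta+(1+r)^{-2}t^k$, with $k=1+2/\eta$. Hence \eqref{jac} and \eqref{el1} give
\[
-\dv f\le2(1+r)^\eta A+(1+r)^{-2}a,\qquad a:=N\co^\ell(1+\ell\sn^2)^k+N\sn^\ell(1+\ell\co^2)^k,
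\]
and $\bar a\le C$ by \eqref{el2}. Apply Lemma \ref{L41} with $\chi=1$ and $w=(1+r)^{-2}$, and use \eqref{tail}. We get $D\le C\rho_0+C(D\rho_0)^{1/2}$. Since $D$ is finite, $D\le C\rho_0$.

Finally, apply Lemma \ref{L41} with $a=A$, $\chi=1$ and $w={\bf1}_{\{r\le s\}}$. Since $\nu(r\le s)\le\pi\rho_0s^2$, \eqref{rad} gives
\[
\pi\big(\rho_0-\bar\rho(s)\big)=\int_{\{r\le s\}}A\,\dd\nu\le C\rho_0s^2.
\]
This proves the second assertion.
\end{proof}

The next lemma expresses the alignment with the first axis.

\begin{lemma}\label{L43}
Let $v=(\cos\alpha,\sin\alpha)$ and $\omega(r)=r^4/(1+r^4)$. Then
\[
\int\omega a_*\sin^2\alpha\,\dd\nu\le C\rho_0N^{-1/2}.
\]
\end{lemma}

\begin{proof}
The last term of $\LL_f$ equals $\Omega\,\partial_\alpha$, where
\[
\Omega=\partial_1f_2\cos^2\alpha+(\partial_2f_2-\partial_1f_1)\sin\alpha\cos\alpha-\partial_2f_1\sin^2\alpha.
\]
Define $\psi(\alpha)$ by $\psi(0)=0$ and
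\[
\psi'(\alpha)=\frac{N}{\cos^2\alpha+N^2\sin^2\alpha}-1.
\]
The right-hand side has mean zero, so $\psi$ is $\pi$-periodic. It satisfies
\[
|\psi|\le\pi,\qquad|\psi'|\le N,\qquad|\psi'\sin\alpha\cos\alpha|\le1,\qquad-\psi'\sin^2\alpha\ge\sin^2\alpha-1/N.
\]
Let $u(y)=\omega(r)\co^{\ell+1}\sn$. Then $u\psi$ is a test function, and $u\,\partial_2f_1=\omega a_*$. By \eqref{jac}--\eqref{el3},
\[
u\psi'\Omega\ge\omega a_*\sin^2\alpha-\frac{a_*}N-N|u\,\partial_1f_2|-|u|\,|\dv f|\ge\omega a_*\sin^2\alpha-\frac{CA}N.
\]
Here the terms containing $(\co\sn)^\ell$ are controlled by the last bound in \eqref{el1}.

Next, $|r\partial_ru|\le\co^\ell|\sn|$ and $|\partial_\theta u|\le\omega\co^\ell(1+\ell\sn^2)$, while $\omega'$ and $\omega/r$ are bounded. So \eqref{el1} and \eqref{el2} give
\[
|\<f,\nabla u\>|\le A\co^\ell|\sn|+2A|\sn|\co^\ell(1+\ell\sn^2)\le\frac{CA}N,\qquad|\nabla u|^2\le C\co^\ell\le\frac{CA}N.
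\]
Now use $\int\LL_f(u\psi)\,\dd\nu=0$, and apply \eqref{CS} with $\Phi=\psi\nabla u$:
\[
\int\omega a_*\sin^2\alpha\,\dd\nu\le\frac{C\rho_0}N+\frac12\Big|\int\psi\Delta u\,\dd\nu\Big|\le\frac{C\rho_0}N+C\Big(\frac{D\rho_0}N\Big)^{1/2}.
\]
Lemma \ref{L42} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2} for $({\bf B}_1)$]
The field $-b(x)-x$ is the gradient of a convex function, which gives the pathwise contraction of the SDE.

Suppose that \eqref{contra} holds. Let $\ell$ be so large that $r_0:=N^{-1/12}<r_1$, and put $w=r^{-2}{\bf1}_{\{r_0\le r\le r_1\}}$. Then $w^2r^2=w$ and $w\le2r_0^{-6}\omega=2N^{1/2}\omega$. Apply Lemma \ref{L41} with $a=a_*$ and $\chi=\sin^2\alpha$. By Lemmas \ref{L42} and \ref{L43}, the finite quantity $Z=\int w\sin^2\alpha\,\dd\nu$ satisfies
\[
Z\le\frac1{\bar a_*}\int wa_*\sin^2\alpha\,\dd\nu+4\pi(DZ)^{1/2}\le C\rho_0+C(\rho_0Z)^{1/2}.
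\]
Thus $Z\le C\rho_0$. Exchanging the two coordinates, in both $y$ and $v$, preserves $f$-stationarity, \eqref{contra} and $\rho_0$. So also $\int w\cos^2\alpha\,\dd\nu\le C\rho_0$. Adding the two bounds and using Lemma \ref{L42}, we find
\[
C\rho_0\ge\int w\,\dd\nu=2\pi\int_{r_0}^{r_1}\bar\rho(r)\frac{\dd r}r\ge\pi\rho_0\log\big(r_1\ell^{1/24}\big).
\]
This is false once $\ell$ exceeds an absolute constant. Hence $({\bf H}_1)$ holds for $\ell\ge\ell_*$, and Theorem \ref{T31} applies.
\end{proof}

\section{Proof of Theorem \ref{T2} for the cubic drift}\label{S5}

In $({\bf B}_2)$, the variable $p$ rotates at a speed that depends only on $z$. After taming, this speed also depends on $|p|$, which creates shear. Let
\[
H(p)=-p-|p|^2(p+\beta p^\perp),\qquad p\in\R^2.
\]
We use the following result of Baxendale \cite[(3), (10) and Theorem 3.1]{Bax}.
\begin{quote}
\emph{Let $\dd p_t=H(p_t)\dd t+\dd W_t$ and $\dot U_t=\nabla H(p_t)U_t$. There is a number $\lambda_H(\beta)$ such that $t^{-1}\log|U_t|\to\lambda_H(\beta)$ a.s., for all $p_0$ and all $U_0\ne0$. As $\beta\to\infty$, $\beta^{-2/3}\lambda_H(\beta)$ tends to a positive constant.}
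\end{quote}
Fix $\beta$ with $\lambda_H(\beta)>0$. In this section, $C$ may depend on $\beta$ but not on $m$. Write $v=(v',v'')\in\R^2\times\R^{2m^5}$. We verify $({\bf H}_2)$ with $N=1$ and
\[
\mathcal C=\{v\in\Sp^{d-1}:|v''|\le2|v'|\}.
\]

\begin{lemma}\label{L51}
For large $m$, we have $\<v,\nabla B(x)v\>\le-|x|^2|v|^2$ for all $x,v$, and the cone over $\mathcal C$ has the invariance property required in $({\bf H}_2)$.
\end{lemma}

\begin{proof}
Differentiating $B$ and discarding non-negative terms gives
\[
-\<v,\nabla B\,v\>\ge|x|^2|v|^2+m|p|^2|v'|^2+m^4|z|^2|v''|^2-2(\beta m+m^2)|p|\,|z|\,|v'|\,|v''|.
\]
This proves the first assertion when $\beta m+m^2\le m^{5/2}$.

At $x=0$, the matrix $I+\delta\nabla b^{(\delta)}(x)$ is a positive multiple of $I$. For $x\ne0$, $e=x/|x|$ and $\delta\le1/2$, formula \eqref{gradg} gives
\[
I+\delta\nabla b^{(\delta)}(x)=(1-\delta g)(I+t\Xi),\qquad0<t=\frac{\delta g|x|^2}{1-\delta g}\le2\delta^{1-\gamma},
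\]
where
\[
\Xi v=\nabla B(e)v-2\kappa\<e,v\>B(e)+\Xi_0v.
\]
The matrix $\Xi_0$ collects the remaining contributions of $-x$ and $-\varepsilon|x|^2x$. It satisfies $\|\Xi_0\|\le C$, because $\kappa\le1\wedge|x|^2$.

Write $e=(p,z)$ and $E=m^2|p|^2+m^4|z|^2\in[m^2,m^4]$. If $|v'|=1$ and $|v''|=2$, then $|(\Xi v)'|\le Cm$ and
\begin{align*}
\<v'',(\Xi v)''\>&\le C-4E-2(m^4-\kappa E)\<z,v''\>^2+2(\kappa E-m^2)\<p,v'\>\<z,v''\>\\
&\le C-2E\le C-2m^2.
\end{align*}
Here we used $|\kappa E-m^2|\le E$ and $2|p|\,|z|\le1$.

Let $Q(v)=|v''|^2-4|v'|^2$. For large $m$, we have shown that $\<\nabla Q(v),\Xi v\>\le-1$ for all unit vectors with $Q(v)=0$. Fix such an $m$. The matrices $\Xi$ are then uniformly bounded. So there is $\eta>0$, independent of $x,\delta,\varepsilon$, such that $\<\nabla Q(v),\Xi v\>\le-1/2$ for unit vectors with $-\eta\le Q(v)\le0$. For small $t$, it follows that $Q(v+t\Xi v)\le0$ for these vectors. For unit vectors with $Q(v)<-\eta$, the same conclusion follows from the boundedness of $\Xi$.
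\end{proof}

\begin{lemma}\label{L52}
Let $m\to\infty$ along any sequence, and let $\nu_m$ be $f$-stationary and carried by $\R^d\times\mathcal C$. Then $\lambda_f(\nu_m)\to\lambda_H(\beta)$.
\end{lemma}

\begin{proof}
Write $y=(p,z)$, $\tau=|y|^2/m$ and $E=(m^2|p|^2+m^4|z|^2)/|y|^2$. Then
\begin{equation}\label{fcubic}
f(y)=\big(\beta mp^\perp+H(p)-e_m(y),\ -(1+E)z\big),\qquad e_m=(\tau^{-1}-1)|p|^2(p+\beta p^\perp).
\end{equation}
We first show that $e_m$ is negligible. The first component of $f$ has inner product at most $-|p|^2$ with $p$. So $\LL_f|p|^{2j}\le-2j|p|^{2j}+2j^2|p|^{2j-2}$, and hence $\int|p|^{2j}\dd\nu_m\le j!$ for all $j\ge1$.

For $\zeta=|z|^2/m$ we have
\[
\LL_f\zeta=-2m^4(\zeta-1)+2(m^4-E)\zeta-2\zeta,\qquad0\le(m^4-E)\zeta\le m^3|p|^2.
\]
Therefore
\[
\tfrac12\LL_f(\zeta-1)^2=(\zeta-1)\LL_f\zeta+2\zeta/m\le-m^4(\zeta-1)^2+m^2|p|^4+2.
\]
Since $\tau=\zeta+|p|^2/m$, integration gives $\int(\tau-1)^2\dd\nu_m\le Cm^{-2}$.

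On $\{\tau\ge1/2\}$, using $|\nabla\tau|=2(\tau/m)^{1/2}$, we have
\[
|e_m|+\|\nabla e_m\|\le C(1+|p|^3)\big(|\tau-1|+m^{-1/2}\big).
\]
The set $\{\tau<1/2\}$ has measure at most $Cm^{-2}$, and on it $|e_m|+\|\nabla e_m\|\le Cm^{3/2}$. Thus
\begin{equation}\label{err}
\int\big(|e_m|+\|\nabla e_m\|\big)\dd\nu_m\le Cm^{-1/2}.
\end{equation}

On $\mathcal C$ we have $|v'|\ge5^{-1/2}$, so $u=v'/|v'|\in\Sp^1$ and $\log|v'|$ are smooth near $\mathcal C$. After a cut-off away from $\mathcal C$, the functions used below are test functions. Let $\varphi\in C_c^\infty(\R^2\times\Sp^1)$ be invariant under simultaneous rotations of $p$ and $u$. The term $\beta mp^\perp$ in \eqref{fcubic} generates these rotations. Hence, on $\R^d\times\mathcal C$,
\begin{align*}
\LL_f[\varphi(p,u)]&=(\LL_H\varphi)(p,u)+O\big(|e_m|+\|\nabla e_m\|\big),\\
\LL_f\log|v'|&=\<u,\nabla H(p)u\>-\<v,\nabla f\,v\>+O\big(\|\nabla e_m\|\big),
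\end{align*}
with implied constants independent of $m$.

Let $\mu_m$ be the law of $(p,u)$ under $\nu_m$, averaged over simultaneous rotations. The operator $\LL_H$ commutes with these rotations. So \eqref{err} gives, for \emph{every} $\varphi\in C_c^\infty(\R^2\times\Sp^1)$,
\[
\int\LL_H\varphi\,\dd\mu_m\to0,\qquad\lambda_f(\nu_m)-\int\<u,\nabla H\,u\>\,\dd\mu_m\to0.
\]
The moments of $\mu_m$ are uniformly bounded. Any weak limit point $\mu$ therefore has finite moments and satisfies $\int\LL_H\varphi\,\dd\mu=0$. By Echeverr\'ia's theorem \cite[Chapter 4, Theorem 9.17]{EK}, the martingale problem for $\LL_H$ has a stationary solution with marginal $\mu$. This problem is well posed, since $H$ is smooth and $\<p,H(p)\>\le0$. So $\mu$ is an IPM of $(p_t,u_t)$, where $u_t=U_t/|U_t|$. As
\[
\log|U_t|-\log|U_0|=\int_0^t\<u_s,\nabla H(p_s)u_s\>\,\dd s,
\]
the ergodic theorem and Baxendale's result give $\int\<u,\nabla H\,u\>\,\dd\mu=\lambda_H(\beta)$. Uniform integrability completes the proof.
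\end{proof}

\begin{proof}[Proof of Theorem \ref{T2} for $({\bf B}_2)$]
Lemma \ref{L51} gives $\<v,\nabla b\,v\>\le-|v|^2$, and hence the pathwise contraction of the SDE. Since $\lambda_H(\beta)>0$, Lemmas \ref{L51} and \ref{L52} show that $({\bf H}_2)$ holds for all large $m$. Theorem \ref{T31} applies.
\end{proof}

\section{Criteria on failure of synchronization and proof of Theorem \ref{T3}}\label{S6}

We return to the chain \eqref{chain}, under \eqref{K} and with $h\le K^{-3}$. The first step below adapts the invariant subspace argument of Furstenberg and Kifer \cite{FK}. For stochastic flows on compact manifolds, related conclusions are in \cite{BS}.

\begin{theorem}\label{T61}
Assume that $\nabla F$ is uniformly continuous and that the top Lyapunov exponent is positive. Assume also that $\{0\}$ and $\R^d$ are the only subspaces invariant under all matrices $\nabla F(y)$ and all orthogonal maps commuting with $F$. Then, for all $y\ne y'$,
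\[
\PP\big(|Y_n^y-Y_n^{y'}|\to0\big)=0.
\]
\end{theorem}

\begin{proof}
Call a pair $(y,v)$ \emph{slow} if $\limsup_nn^{-1}\log|\nabla Y_n^y\,v|\le0$ a.s. The set
\[
L=\{v\in\R^d:(y,v)\text{ is slow for almost every }y\}
\]
is a subspace, and it is invariant under the orthogonal maps commuting with $F$. If $(y,v)$ is slow, then $\nabla T(y)v\in L$, by the Markov property and because $Y_1^y$ has a positive density. Hence $\nabla T(y)L\subset L$ for almost every $y$, and for every $y$ by continuity. The top exponent is positive, so $L\ne\R^d$, and therefore $L=\{0\}$.

Since $\nabla T(y)$ is invertible, no pair with $v\ne0$ is slow. Birkhoff's theorem and the ergodic decomposition now give
\begin{equation}\label{allpos}
\lambda_h(\nu)>0\qquad\text{for every IPM $\nu$ of the projective chain.}
\end{equation}

Let $Y_n=Y_n^y$ and $Z_n=Y_n^{y'}-Y_n$. Since $T$ is injective, $Z_n\ne0$, and we put $U_n=Z_n/|Z_n|$. On the event $\{Z_n\to0\}$, uniform continuity of $\nabla F$ gives
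\begin{equation}\label{lin}
Z_{n+1}/|Z_n|-\nabla T(Y_n)U_n\to0.
\end{equation}
The empirical measures $\nu_n=n^{-1}\sum_{k<n}\delta_{(Y_k,U_k)}$ are a.s.\ tight, because their first marginals converge to $\pi_h$. Let $\varphi$ range over a countable, uniformly dense subset of $C_c(\R^d\times\Sp^{d-1})$, and let $(\mathscr F_k)$ be the filtration of the noise. The law of large numbers for bounded martingale differences gives
\[
\frac1n\sum_{k<n}\Big(\varphi(Y_{k+1},U_{k+1})-\E\big(\varphi(Y_{k+1},U_{k+1})\,|\,\mathscr F_k\big)\Big)\to0\quad\text{a.s.}
\]
Let $\widehat P$ be the kernel of the projective chain. The vector $U_{k+1}$ is $\mathscr F_k$-measurable. So, by \eqref{lin}, the conditional expectation above equals $\widehat P\varphi(Y_k,U_k)+o(1)$ on $\{Z_n\to0\}$.

It follows that, a.s.\ on this event, every limit point $\nu$ of $(\nu_n)$ is an IPM of $\widehat P$. Along a subsequence with $\nu_n\to\nu$, \eqref{lin} and \eqref{allpos} give
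\[
n^{-1}\log|Z_n|\to h\lambda_h(\nu)>0.
\]
This is incompatible with $Z_n\to0$, so the event has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By \eqref{F}, $\nabla F$ is continuous and $\nabla^2F$ is bounded on $\{|y|\ge1\}$. So $\nabla F$ is uniformly continuous. It remains to check the condition on subspaces in Theorem \ref{T61}.

For $({\bf B}_1)$, the field $F$ commutes with the coordinate reflections and with the exchange of the coordinates. No line is invariant under all these maps.

For $({\bf B}_2)$, the field $F$ commutes with $SO(2)\times O(2m^5)$. The only non-trivial invariant subspaces of this group are the $p$-space and the $z$-space.

If the $z$-space were invariant under every $\nabla F(y)$, the first component of $b^{(\delta)}$ would not depend on $z$. But its inner product with $p^\perp$ is $g\beta m|z|^2|p|^2$, which for $p\ne0$ vanishes only at $z=0$.

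If the $p$-space were invariant, the second component of $b^{(\delta)}$ would not depend on $p$. This component is $-k(p,z)z$, where
\[
k(p,z)=g(x)\big(1+(1+\varepsilon)|x|^2+m^2|p|^2+m^4|z|^2\big).
\]
For fixed $z$, we have $\delta^\gamma k(p,z)\to1+\varepsilon+m^2$ as $|p|\to\infty$. On the other hand, $\delta^\gamma k(0,z)\to1+\varepsilon+m^4$ as $|z|\to\infty$. So the $p$-space is not invariant either. Theorems \ref{T2} and \ref{T61} now give \eqref{nosync}.

By subadditivity, $\E\log\|\nabla_xX^x_{n\delta}\|\ge\Lambda n\delta$ when $x$ is drawn from the IPM of the scheme. Jensen's inequality then provides a point $x$ and a coordinate vector $e_i$ with $\E|\nabla_xX^x_{n\delta}\,e_i|^2\ge d^{-1}\e^{2\Lambda n\delta}$. Taking $y=x+te_i$ with $t\to0$, we obtain \eqref{growth} from Fatou's lemma and \eqref{chaos}.
\end{proof}

\end{document}
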